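# High-Accuracy Tracking of Smooth Networked Strongly Convex Problems with Polylogarithmic Traffic per Link and Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much a network must communicate to track the minimizer of a smooth, strongly convex, time-varying cost made of node and edge terms. Series expansions of the Hessian inverse cost a number of vectors per link and sample that is polynomial in the condition number $\kappa$. We show that $O(\log n)$ vectors suffice on average, on every known $n$-node network and for every $\kappa$, once the sampling period $h$ is small enough. The tracking error is $2Ah^q$, where $A$ bounds the $q$-th derivative of the optimal trajectory. On networks of polynomial growth the count is $O(\log 2\kappa)$, whatever $n$. The method needs a Lipschitz Hessian and unrestricted local computation. For bounded degrees and couplings that are not weak, its rounds and its bits per unit time are both optimal among deterministic algorithms, up to logarithmic factors. For links of hard capacity $B\to\infty$ and band-limited or analytic trajectories, we bound the optimal error exponent from both sides, independently of $\kappa$.**

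## I. Introduction

The subject of this paper is the communication needed to follow the trajectory

$$y^*(t):=\operatorname*{argmin}_{y\in\mathbb R^{np}}F(y;t),\qquad F(y;t):=\Phi(y;t)+G(y;t).\tag{1}$$

Here $y=[y^1;\dots;y^n]$ collects the decisions of $n$ nodes, $\Phi$ is a sum of local costs, and $G$ couples neighboring nodes. The Hessian of $F$ is graph sparse, but its inverse is dense.

Simonetto, Mokhtari, Koppel, Leus, and Ribeiro [1], [2] handle this by truncating a series for the inverse. Their method, DePCoT, attains an $O(h^2)$ error with about $\chi\log(1/h)$ exchanges on every link per sample, where $\chi\le\kappa$ is the condition number of the coupling. They thereby raise the question of the best trade-off between communication and accuracy.

Later work obtained errors $O(h^q)$ by extrapolation [3], [4]. The accelerated variant in [4] uses order $\sqrt\kappa(q+\log\kappa)$ gradients per sample, each of which is an exchange on every link. A square root of the condition number is necessary for first-order tracking [5] and for the number of rounds in static distributed optimization [6].

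Ways around this dependence are known for special structures: Laplacian systems [7], [8], and Newton-type methods in which a server aggregates one common variable [9]. Bandwidth-optimal methods for a common variable are studied in [10]. In (1), however, the Hessian is a general block-sparse matrix, and aggregating $y$ means moving $np$ numbers rather than $p$.

We show that, at high accuracy, the square root is a cost in rounds but not in traffic. A set of nodes interacts with the rest of the network only through its boundary, so eliminating its interior takes one vector per boundary node, whatever the conditioning. Moreover, every graph has a hierarchy of sets in which boundary size times diameter sums to $O(\log n)$ per link. The matrices used in the elimination are expensive to distribute, but in a tracking problem they change slowly.

We first define the algorithm (Section II). We then bound its error, rounds, and bits (Theorem 1), prove lower bounds for all deterministic algorithms (Theorem 2), and treat links of hard capacity (Theorem 3). On a large sensor grid the saving is exponential, from $\sqrt\chi$ to $\log\chi$, over every method that uses all links in all rounds (Section IV). Proofs are in the appendices.

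The tools have the following sources. Hierarchical elimination is nested dissection [11], which appears in sensor networks as junction-tree inference [12]. The hierarchy is from [13], the cover from [14], and the averaging over hierarchies from [15]. Localization rests on the decay of inverses [16], as in overlapping Schwarz methods [17]. The predictor is that of [4]. The lower bounds adapt propagation arguments [6] and entropy counting [18], [19]. To our knowledge, the traffic bound for general graphs and Hessians, its finite-precision form, and the resulting trade-offs are new.

## II. Problem formulation and algorithm definition

Let $(V,E)$ be a connected graph with $n\ge2$ nodes, diameter $D$, and maximum degree $d_{\max}$. The costs are

$$\Phi(y;t)=\sum_i\phi^i(y^i;t),\qquad G(y;t)=\sum_i g^{i,i}(y^i;t)+\sum_{\{i,j\}\in E}g^{i,j}(y^i,y^j;t).$$

At time $t$, node $i$ has access to the terms involving $y^i$ at all times up to $t$. All nodes know the graph and the constants of Section III. Local computation and memory are free, and algorithms are deterministic. An algorithm *tracks within $\varepsilon$* if the stacked outputs of the nodes satisfy $\|y(t)-y^*(t)\|\le\varepsilon$ for all large real $t$.

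We use two link models.

- *Fast links.* In a round, each node may send a bit string to each neighbor. Rounds take no time and occur at instants fixed in advance. We count the long-run number $\mathcal R$ of rounds per unit time, and the long-run number $B$ of bits per unit time averaged over the links. A relayed message is charged on every hop.
- *Links of capacity $B$.* At each multiple of $1/B$, every link delivers one bit in each direction.

With the curvature bounds $m,M,L$ of Assumption 1, put $\kappa:=(M+L)/m$ and $\chi:=1+L/m$. In this section and in the proofs we divide $F$ by $m$, so that $m=1$.

### A. Clusters and hierarchies

The volume of a node set is the sum of its degrees. Fix $\delta\in(0,1/32]$. Let $\Lambda$ be the least positive integer such that every ball of radius $(2\Lambda+1)r$ has volume at most $2^\Lambda$, where

$$r:=\big\lceil\sqrt\chi\,\ln(2^{\Lambda+3}\kappa/\delta)\big\rceil .$$

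Define also

$$R:=\min\{D,(2\Lambda+1)r\},\qquad w:=\Lambda+\log_2(\kappa p/\delta).$$

On every graph, $\Lambda\le\lceil\log_2(2|E|)\rceil=O(\log n)$. If all balls of radius $\rho\ge1$ have volume at most $c_0\rho^{c_1}$, then $\Lambda=O(\log2\kappa)$ for fixed $c_0,c_1,\delta$.

*Lemma 1:* There are connected node sets $X$, called clusters, each with a subset called its core, such that:

1. the cores partition $V$, and $X$ contains the ball of radius $r$ around each node of its core;
2. $2\le|X|\le2^\Lambda$, and the nodes of $X$ are within graph distance $2R$ of each other;
3. $\sum_X\operatorname{vol}(X)\le4|E|$, and each node lies in at most $2^\Lambda$ clusters.

The next statement is the hierarchical form of the theorem of Fakcharoenphol, Rao, and Talwar [13], summed over a set of pairs.

*Lemma 2 ([13]):* Let $(X,\operatorname{dist})$ be a finite metric space with $|X|\ge2$ and nonzero distances at least 1. Let $J$ be the least integer with $2^J>\operatorname{diam}X$, and let $\mathcal E$ be a set of pairs. There are partitions $\mathcal P_0,\dots,\mathcal P_J=\{X\}$, each refining the next, such that the parts of $\mathcal P_j$ have diameter below $2^j$ and

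$$\sum_{j<J}2^j\,\#\{\text{pairs of }\mathcal E\text{ separated by }\mathcal P_j\}\le O(\log|X|)\sum_{\{u,v\}\in\mathcal E}\operatorname{dist}(u,v).\tag{2}$$

We apply Lemma 2 to each cluster, with the graph distance and with $\mathcal E$ the edges inside $X$. Then $\mathcal P_0$ consists of singletons, and $J\le\Lambda$ because $X$ is connected. One node of each part is named its leader. It communicates with the leader of the parent part along a shortest path. All of this is computed offline.

### B. Decentralized Newton direction

Let $\hat H$ be a positive definite, graph-sparse matrix. Node $i$ holds block row $i$ of $\hat H$ and block $i$ of a vector $b$. To *load* $\hat H$, each node passes its block row up its chain of leaders in every cluster that contains it.

Fix a cluster $X$, and let $Q$ and $b_X$ be the restrictions of $\hat H$ and $b$ to it. For a part $S$, let $\partial S$ be the set of its nodes with a neighbor in $X\setminus S$, and let $S^\circ:=S\setminus\partial S$. Put $U_j:=\bigcup_{S\in\mathcal P_j}S^\circ$, so that

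$$\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_J=X.$$

Let $W_j$ be the inverse of $Q_{U_jU_j}$, padded with zeros, and let $\Pi_j$ set the coordinates in $U_j$ to zero. Write $[\,\cdot\,]$ for entrywise rounding to the nearest multiple of $\Delta$. We compute

$$b_0=[b_X],\qquad b_j=\big[(I-QW_j)b_{j-1}\big],\qquad j=1,\dots,J,\tag{3}$$

$$x_J=0,\qquad x_{j-1}=\big[\Pi_{j-1}\big(W_jb_{j-1}+(I-W_jQ)x_j\big)\big],\qquad j=J,\dots,1.\tag{4}$$

Nodes of $S^\circ$ have no neighbors in $X\setminus S$. Hence $W_j$, $QW_j$, and $W_jQ$ are block diagonal with respect to $\mathcal P_j$, and the block of $S$ depends only on $Q_{SS}$. After loading, the leader of $S$ can therefore perform its share of step $j$. Both $b_j$ and $x_j$ vanish on $U_j$, so only boundary entries are transmitted.

**Algorithm 1** Newton direction

> **Input:** a loaded matrix $\hat H$, a vector $b$, and a scale $s>0$.
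>
> 1. Set $\Delta=\delta s/(4\Lambda\sqrt{\kappa p|E|})$. Run steps 2 and 3 in all clusters in parallel.
> 2. For $j=0,\dots,J-1$, the leader of each $S\in\mathcal P_j$ computes $b_j$ on $\partial S$ by (3) and sends it to its parent.
> 3. For $j=J,\dots,1$, the leader of each $S\in\mathcal P_j$ computes $x_{j-1}$ on $S$ by (4) and sends to each child $S'$ the entries on $\partial S'$.
> 4. Node $i$ takes $d^i=x_0^i$ from the cluster whose core contains it, and sends $d^i$ to its neighbors.

### C. Prediction-correction tracking

Let $t_k=kh$, and let $P_k$ be the polynomial of degree below $q$ through the points $(t_j,y_j)$ with $k-q<j\le k$. Each node keeps exact copies of its neighbors' iterates, so prediction and gradient evaluation need no further communication. The constants $A$ and $\nu$ are those of Assumption 3.

**Algorithm 2** Tracking by hierarchical elimination

> **Require:** $\|y_k-y^*(t_k)\|\le2^{-q}Ah^q$ for $k<q$. Set $\delta=2^{-q-5}$ and $s=2Ah^q$.
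>
> **For** $k=q,q+1,\dots$
>
> 1. Predict $y_{k|k-1}=P_{k-1}(t_k)$.
> 2. At $k=q$, and then every $1+\lfloor\delta/(h\nu)\rfloor$ samples, round $\nabla_{yy}F(y_{k|k-1};t_k)$ to multiples of $\delta/(2^\Lambda p)$ and load it as $\hat H$. If $\nu=0$, do this only once.
> 3. Run Algorithm 1 with $b=\nabla_yF(y_{k|k-1};t_k)$.
> 4. Correct $y_k=y_{k|k-1}-d$, and output $y(t)=P_k(t)$ on $[t_k,t_{k+1})$.

The first $q$ iterates can be obtained by gradient descent with stepsize $1/\kappa$, rounded to a sufficiently fine grid. This takes finitely many rounds and bits and does not affect long-run rates.

## III. Convergence analysis

The results use the following conditions.

*Assumption 1:* The node and edge costs are twice differentiable in $y$. For all $y$ and $t$ we have $mI\preceq\nabla_{yy}\Phi\preceq MI$ and $0\preceq\nabla_{yy}G\preceq LI$, with $m>0$.

*Assumption 2:* The Hessian $\nabla_{yy}F(y;t)$ is $C_1$-Lipschitz in $y$. For initialization, a bound on $\|y^*(t)\|$ over each bounded time interval is known.

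*Assumption 3:* For some integer $q\ge1$, $\|d^qy^*/dt^q\|\le A$. The matrix $H(t):=\nabla_{yy}F(y^*(t);t)$ satisfies $\|H(t)-H(t')\|\le\nu m|t-t'|$.

Suppose, as is usual in prediction-correction analyses, that $\nabla_{ty}F$, $\nabla_{yyy}F$, $\nabla_{yty}F$, and $\nabla_{tty}F$ are bounded by $C_0,\dots,C_3$. Differentiating the optimality condition then gives Assumption 3 with $q=2$ and

$$\nu=\frac{C_0C_1}{m^2}+\frac{C_2}{m},\qquad A=\frac{C_0^2C_1}{m^3}+\frac{2C_0C_2}{m^2}+\frac{C_3}{m}.$$

No diagonal dominance is assumed.

*Theorem 1:* Let Assumptions 1–3 hold, let $\delta=2^{-q-5}$, and let $2C_1Ah^q\le\delta m$. On fast links, Algorithm 2 satisfies

$$\|y(t)-y^*(t)\|\le2Ah^q\qquad\text{for all }t\ge t_q .$$

It uses $O(R)$ rounds per sample. The long-run average number of $p$-vectors per link and sample is

$$O\big(\Lambda+\delta^{-1}h\nu pR\big).\tag{5}$$

The corresponding number of bits is bounded by (5) multiplied by $pw$. The implied constants are absolute.

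The second term of (5) is absent for constant Hessians, and it is dominated by the first once $h\nu pr\le\delta$. For fixed $q$ and all small $\varepsilon$, the choice $2Ah^q=\varepsilon$ therefore gives

$$\mathcal R=O\big(R\,(A/\varepsilon)^{1/q}\big),\qquad B=O\big(p\Lambda w\,(A/\varepsilon)^{1/q}\big).\tag{6}$$

Here $R$ exceeds $\min\{\sqrt\chi,D\}$ only by logarithmic factors. The next theorem shows that, for bounded degrees, both rates in (6) are optimal up to logarithmic factors.

*Theorem 2:* Let $L\ge20m$ and $D\ge2$. Suppose that an algorithm on fast links tracks within $\varepsilon$ every quadratic problem with constant Hessian that satisfies Assumptions 1–3. If its round and bit rates are at most $\mathcal R$ and $B>0$ on all these problems, then

$$\mathcal R\ge c_q\min\{\sqrt\chi,D\}\Big(\frac A\varepsilon\Big)^{1/q},\qquad B\log\Big(2+\frac{\mathcal R}B\Big)\ge\frac{c\,p}{d_{\max}}\Big(\frac A\varepsilon\Big)^{1/q},\tag{7}$$

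where $c_q>0$ depends only on $q$ and $c>0$ is absolute.

The logarithm in (7) accounts for information carried by the timing of messages.

Theorem 1 averages over links and permits long messages near the leaders. For very smooth trajectories, the saving survives a hard limit on every link, with all transmission delays included.

*Theorem 3:* Let $L\ge2m$, $\omega>0$, and $\alpha\in\{1,2\}$. Consider the problems that satisfy Assumptions 1 and 2 and

$$\|d^qy^*/dt^q\|\le A\,\omega^q(q!)^{\alpha-1}\qquad\text{for all }q\ge0 .$$

Let $\varepsilon_\alpha(B)$ be the infimum of the $\varepsilon$ for which one algorithm tracks all of them within $\varepsilon$ on links of capacity $B$. There are absolute constants $c,c'>0$ such that

$$\Big(\frac{c\,B}{p\,\omega\log n}\Big)^{1/\alpha}\le\ln\frac A{\varepsilon_\alpha(B)}\le\Big(\frac{c'\,d_{\max}B}{p\,\omega}\Big)^{1/\alpha}\tag{8}$$

for all $B\ge B_0$. The threshold $B_0$ depends on the network and on the problem constants, including $\kappa$.

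The cases $\alpha=1$ and $\alpha=2$ are band-limited and analytic trajectories. Neither side of (8) involves the condition number, and no regularity of the Hessian in time is needed.

## IV. Evaluation on a sensor grid

We compare the bounds on a class modeled on the field estimation example of [1]. The comparison is analytical. Take a square grid, quadratic costs with constant Hessian, $M=m$, $q=2$, and $21\le\chi\le n$. Then $\Lambda=O(\log\chi)$. The table gives worst-case rates per unit time at error $\varepsilon$, in units of $\sqrt{A/\varepsilon}$.

| Quantity | Algorithm 2 | Lower bound |
|---|---|---|
| Rounds | $O(\sqrt\chi\log^2\chi)$ | $\Omega(\sqrt\chi)$ for all algorithms |
| Vectors per link | $O(\log\chi)$ | $\Omega(\sqrt\chi)$ if every link carries a vector in every round |
| Bits per link | $O(p\log\chi\,\log(\chi p))$ | $\Omega(p/\log\chi)$ at the round rate of Algorithm 2 |

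The middle lower bound applies to DePCoT, to its Chebyshev acceleration, and to neighbor-exchange implementations of gradient methods and ADMM.

The saving is paid for in local work, since a leader factors a matrix of order up to $2^\Lambda p$. On the grid this bound is independent of $n$, but on an expander a cluster may be the whole network. We do not prove that the logarithmic factors or the drift term in (5) are necessary.

## Appendix A: Proof of Lemma 1

We use the coarsening procedure of [14], with volume as the measure. Call a node free until it is placed in a core. Pick a free node $v$, and let $Y_0$ be its ball of radius $r$. Given $Y_a$, let $Y_{a+1}$ be the union of the radius-$r$ balls that meet $Y_a$ and have free centers. These sets are connected and increasing, and $Y_a$ lies within distance $(2a+1)r$ of $v$.

Stop at the first $a$ with $\operatorname{vol}(Y_{a+1})\le2\operatorname{vol}(Y_a)$. Then $a<\Lambda$, since otherwise $\operatorname{vol}(Y_\Lambda)>2^\Lambda$, contrary to the definition of $\Lambda$. Declare $X=Y_{a+1}$ a cluster. Its core is the set of free centers whose balls meet $Y_a$. Repeat until no node is free.

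Properties 1 and 2 follow because $X$ lies in the ball of radius $(2\Lambda+1)r$ around $v$. Balls whose centers remain free miss $Y_a$, so the sets $Y_a$ at which different clusters stop are disjoint. Hence $\sum_X\operatorname{vol}(X)\le2\operatorname{vol}(V)=4|E|$. Finally, the clusters containing a node have distinct seeds $v$ within distance $(2\Lambda+1)r$ of it, so there are at most $2^\Lambda$ of them. ∎

## Appendix B: Analysis of Algorithm 1

*Proposition 1:* Let $\hat H$ be symmetric and graph sparse, with $\|\hat H-H(t)\|\le3\delta$ for some $t$. Let $\|b\|\le\kappa s$. Then

$$\|d-\hat H^{-1}b\|\le2\delta s .$$

Algorithm 1 uses $O(R)$ rounds, $O(\Lambda p|E|)$ scalar transmissions, and $O(w\Lambda p|E|)$ bits.

*Proof:* The spectra of $\hat H$ and of each $Q$ lie in $[1/2,2\kappa]$.

*Rounding error.* Fix a cluster and write $\|v\|_Q^2=v^\top Qv$. The matrix $T_j:=I-W_jQ$ is the $Q$-orthogonal projection whose kernel consists of the vectors supported on $U_j$. In particular, $T_j\Pi_j=T_j$, $T_0=I$, and $T_J=0$.

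Let $\xi_j$ and $\eta_j$ be the rounding errors made in forming $b_j$ and $x_j$. Note that $b_J=\xi_J=0$. Put $z_j:=Q^{-1}b_j$ and $e_j:=T_jx_j-z_j$. From (3),

$$z_0=Q^{-1}(b_X+\xi_0),\qquad z_j=T_jz_{j-1}+Q^{-1}\xi_j,\qquad T_jz_j=z_j .$$

Since $W_jb_{j-1}=(I-T_j)z_{j-1}$, applying $T_{j-1}$ to (4) gives

$$e_{j-1}=T_{j-1}\big(e_j+Q^{-1}\xi_j+\eta_{j-1}\big),\qquad e_J=0 .$$

Thus no error is amplified in the $Q$-norm. Each of the $2J$ vectors $Q^{-1}\xi_j,\eta_j$ with $j<J$ has $Q$-norm at most $\frac\Delta2\sqrt{2\kappa p|X|}$. Put $u_X:=2\Lambda\Delta\sqrt{\kappa p|X|}$. Using $x_0-Q^{-1}b_X=e_0+Q^{-1}\xi_0$ and Lemma 1, we get

$$\|x_0-Q^{-1}b_X\|\le u_X,\qquad\sum_Xu_X^2\le\delta^2s^2.\tag{9}$$

The same recursions give $\|z_j\|_Q+\|e_j\|_Q\le\sqrt2\|b_X\|+u_X/\sqrt2$. Since $b_j=Qz_j$ and $x_j=\Pi_j(z_j+e_j)$,

$$\|b_j\|,\ \|x_j\|\le\sqrt\kappa\,(2\|b_X\|+u_X).\tag{10}$$

*Localization error.* Let $\Sigma:=\nabla_{yy}\Phi(y^*(t);t)+LI$, the block diagonal matrix of the splitting in [1]. We have $\Sigma/\chi\preceq H(t)\preceq\Sigma$ and $H(t)/2\preceq\hat H\preceq2H(t)$. So $\Sigma^{-1/2}\hat H\Sigma^{-1/2}$ and its principal submatrices have spectra in $[1/(2\chi),2]$.

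The Chebyshev polynomial of degree $r$ yields a polynomial $f$ of degree below $r$ such that, on this interval,

$$|1-xf(x)|\le2\Big(\frac{2\sqrt\chi-1}{2\sqrt\chi+1}\Big)^r\le2e^{-r/\sqrt\chi}\le\theta:=\frac{\delta}{2^{\Lambda+2}\kappa}.$$

Therefore $\Sigma^{-1/2}f(\Sigma^{-1/2}\hat H\Sigma^{-1/2})\Sigma^{-1/2}$ lies between $(1-\theta)\hat H^{-1}$ and $(1+\theta)\hat H^{-1}$. It is thus within $2\theta$ of $\hat H^{-1}$. The same expression formed on $X$ is within $2\theta$ of $Q^{-1}$.

Applied to $b$ and $b_X$ respectively, the two expressions agree on the core, because walks of length below $r$ from the core stay in $X$. Also $\sum_X\|b_X\|^2\le2^\Lambda\|b\|^2$. So the vector assembled from the core entries of the $Q^{-1}b_X$ is within $2\theta(1+2^{\Lambda/2})\|b\|\le\delta s$ of $\hat H^{-1}b$. Together with (9), this proves the error bound.

*Rounds and scalars.* A part $S\in\mathcal P_j$ sends $|\partial S|$ vectors and receives as many, over fewer than $2^{j+1}$ hops. This takes $O(2^J)=O(R)$ rounds in all. The sum of $|\partial S|$ over $\mathcal P_j$ is at most twice the number of edges inside $X$ separated by $\mathcal P_j$. By (2), cluster $X$ makes $O(\Lambda\operatorname{vol}X)$ vector transmissions. Lemma 1 bounds the total by $O(\Lambda|E|)$, and step 4 adds $2|E|$.

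*Bits.* Each transmitted scalar equals $k\Delta$ for an integer $k$, which has a self-delimiting code of length $O(\log(2+k^2))$. Each entry of $b_j$, $x_j$, or $d$ is transmitted at most $2^\Lambda$ times. By (9) and (10), the sum of $k^2$ over all transmissions is at most

$$2^\Lambda(2\Lambda+1)\,\kappa\,\Delta^{-2}\sum_X(2\|b_X\|+u_X)^2\le(2^\Lambda\kappa/\delta)^{O(1)}p|E| .$$

Pad the list of transmissions with zeros to length $\Theta(\Lambda p|E|)$. By concavity of the logarithm, the mean code length is $O(w)$. ∎

## Appendix C: Proof of Theorem 1

*Lemma 3 (correction):* Suppose that $\|y-y^*(t)\|\le s$, $C_1s\le\delta$, and $\|\hat H-H(t)\|\le3\delta$. Then $b=\nabla_yF(y;t)$ satisfies $\|b\|\le\kappa s$, and Algorithm 1 gives $\|y-d-y^*(t)\|\le9\delta s$.

*Proof:* Put $e=y-y^*(t)$. Then $b=\bar He$, where $\bar H$ is the average Hessian on the segment from $y^*(t)$ to $y$. We have $\|\bar H\|\le\kappa$ and $\|\bar H-H(t)\|\le\delta/2$. Hence

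$$\|e-\hat H^{-1}b\|\le2\|\hat H-\bar H\|\,s\le7\delta s .$$

Proposition 1 adds $2\delta s$. ∎

*Lemma 4 (prediction):* Suppose that $\|d^qy^*/dt^q\|\le A$, and that $\|y_j-y^*(t_j)\|\le2^{-q}Ah^q$ for $k-q<j\le k$. For an integer $\sigma\ge1$, put $\Gamma=\binom{q+\sigma-1}{q}$. Then $\|P_k(t)-y^*(t)\|\le2\Gamma Ah^q$ on $[t_k,t_{k+\sigma}]$.

*Proof:* For exact data, apply the Lagrange remainder formula to each scalar projection. The error is at most $Ah^q\prod_{i=0}^{q-1}(\sigma+i)/q!=\Gamma Ah^q$. On the same interval, the basis polynomial of the node $t_{k-j}$ is bounded by

$$\frac{q!\,\Gamma}{(\sigma+j)\,j!\,(q-1-j)!}\le\Gamma\binom q{j+1}.$$

These bounds sum to less than $2^q\Gamma$, so the errors in the data add at most $\Gamma Ah^q$. ∎

We now prove $\|y_k-y^*(t_k)\|\le2^{-q}Ah^q$ by induction on $k$. By Lemma 4 with $\sigma=1$, all predictions up to $y_{k|k-1}$ have error at most $s$. Three effects separate $\hat H$ from $H(t_k)$, and each contributes at most $\delta$:

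- rounding, because the perturbation is symmetric and each row has at most $2^\Lambda p$ nonzero entries;
- evaluation at a predicted point, because $C_1s\le\delta$;
- drift, because the last loading was at most $\delta/\nu$ time units ago.

Lemma 3 gives $\|y_k-y^*(t_k)\|\le18\delta Ah^q\le2^{-q}Ah^q$, which closes the induction. Lemma 4 then bounds the output error.

During a loading, the block row of node $i$ has at most $2p^2\deg(i)$ entries of $O(w)$ bits each, and it travels $O(R)$ hops in each cluster containing $i$. By Lemma 1, a loading takes $O(R)$ rounds and $O(Rp^2|E|)$ scalar transmissions. The long-run fraction of samples with a loading is at most $h\nu/\delta$. Adding the cost in Proposition 1 gives (5) and the bit bound. ∎

## Appendix D: Proof of Theorem 2

All hard instances have $\phi^i=\frac12\|y^i\|^2-\langle\beta^i(t),y^i\rangle$ and a fixed quadratic $G$, which may be disclosed to every node. Then $y^*=H^{-1}\beta$ with $\|H^{-1}\|\le1$. Those used for Theorem 2 also satisfy $\|y^*(t)\|\le14\varepsilon$.

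*Rounds.* Let $\ell=\lfloor\min\{\sqrt{L/20},(D+1)/3\}\rfloor\ge1$, and take a shortest path with $3\ell$ nodes. Put the cost $\frac52\ell^2\|y^i-y^j\|^2$ on its edges and no coupling elsewhere. Then $\nabla_{yy}G\preceq20\ell^2I\preceq LI$.

Work in the first coordinate of each $y^i$. The smallest nonzero eigenvalue of the path Laplacian is $4\sin^2(\pi/(6\ell))\ge\ell^{-2}$. So, on the path, $H^{-1}$ is within $1/6$ of the projection onto constants. Let $u$ and $v$ be the normalized indicators of the first and last $\ell$ nodes. Then

$$v^\top H^{-1}u\ge\tfrac13-\tfrac16=\tfrac16 .$$

Fix a smooth $\psi$ supported on $[0,1]$ with $0\le\psi\le1=\psi(1/2)$. For signs $s_k$, let

$$\beta(t)=7\varepsilon\sum_{k\ge0}s_k\,\psi(t/\tau-k)\,u,\qquad\tau=\big(7\varepsilon\|\psi^{(q)}\|_\infty/A\big)^{1/q}.$$

Assumption 3 holds. Suppose that $[k\tau,(k+1)\tau)$ contains at most $\ell$ rounds. The supports of $u$ and $v$ are more than $\ell$ hops apart, so the outputs on the support of $v$ at time $(k+\frac12)\tau$ depend only on the earlier signs. The two possible values of $v^\top y^*$ at that time differ by at least $7\varepsilon/3$. One choice of $s_k$ therefore causes an error above $\varepsilon$.

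Choosing the signs successively shows that there can be only finitely many such intervals. Hence $\mathcal R\ge\ell/\tau$, which is the first bound in (7).

*Bits.* A transcript is the record of all messages in the network.

*Lemma 5:* Let $L\ge2$, $a>7\varepsilon$, and $\omega'>0$. There is a family of quadratic problems with a common constant Hessian, satisfying Assumption 1 and $\|d^jy^*/dt^j\|\le a\omega'^j$ for all $j\ge0$, with the following property. Suppose that an algorithm tracks every member within $\varepsilon$. Suppose also that, for each member and all large $T$, the transcript up to time $T$ lies in a set $\mathcal T(T)$. Then

$$\limsup_{T\to\infty}\frac{\ln|\mathcal T(T)|}{T}\ge\frac{p|E|\,\omega'}{4\pi d_{\max}}\ln\frac a{7\varepsilon}.\tag{11}$$

*Proof:* Take a matching of $\mu\ge|E|/(2d_{\max})$ edges, and put the cost $\frac12\|y^i-y^j\|^2$ on each. In each pair, call one endpoint $j$ the receiver. Set $\beta$ to zero except at the other endpoints $i$. Then $y^{*j}=\beta^i/3$.

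By volume comparison, the ball of radius $a$ in $\mathbb R^{p\mu}$ contains a $7\varepsilon$-separated set $\mathcal S$ with $|\mathcal S|\ge(a/7\varepsilon)^{p\mu}$. With $\tau=2\pi/\omega'$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, let

$$\beta(t)=\sum_{k\ge0}s_k\operatorname{sinc}^2(t/\tau-k),\qquad s_k\in\mathcal S .$$

This function has exponential type at most $\omega'$. It is bounded by $a$, since $\sum_{k\in\mathbb Z}\operatorname{sinc}^2(x-k)=1$. Bernstein's inequality, applied to scalar projections, gives the derivative bounds.

At time $k\tau$ the receivers' optimal vector is $s_k/3$. Their own data are fixed, so their outputs are functions of the transcript. An output with error at most $\varepsilon$ determines $s_k$.

Give the sequences $(s_k)$ the uniform product measure. By countable subadditivity, there is a $k_0$ such that both suppositions hold from time $k_0\tau$ onward on a set of outer measure $\gamma>0$. On that set, $(s_{k_0},\dots,s_K)$ takes at least $\gamma|\mathcal S|^{K-k_0+1}$ values. Distinct values give distinct elements of $\mathcal T(K\tau)$. Letting $K\to\infty$ proves (11). ∎

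On fast links and for large $T$, there are at most $N_1=\lceil4\mathcal R|E|T\rceil$ opportunities to send a message, and at most $N_2=\lceil2B|E|T\rceil$ bits are sent. Counting message lengths and contents gives

$$|\mathcal T(T)|\le2^{N_2}\binom{N_1+N_2}{N_2}.$$

The logarithm of this bound is $O(|E|BT\log(2+\mathcal R/B))$. Lemma 5 with $a=14\varepsilon$ and $\omega'=(A/14\varepsilon)^{1/q}$ gives the second bound in (7). ∎

## Appendix E: Proof of Theorem 3

*Converse.* There are at most $2^{2|E|(BT+1)}$ transcripts up to time $T$. Thus (11) gives

$$\omega'\ln(a/7\varepsilon)=O(d_{\max}B/p).$$

Put $\lambda=\ln(A/\varepsilon)$, which we may assume exceeds $2\ln7$. For $\alpha=1$, take $a=A$ and $\omega'=\omega$. For $\alpha=2$, take $a=Ae^{-\lambda/2}$ and $\omega'=\omega\lambda/2$. This is admissible because $(\lambda/2)^qe^{-\lambda/2}\le q!$. In both cases the right inequality of (8) follows for large $B$.

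*Balancing the links.* For achievability, use the single cluster $X=V$, with

$$\Lambda:=\lceil\log_2(2|E|)\rceil+1,\qquad\delta:=(9np\kappa)^{-2}.$$

A *plan* consists of nested partitions from the singletons to $\{V\}$ with $J\le\Lambda$, a leader for each part, and a simple path from each leader to the leader of its parent. There are finitely many plans.

The proofs of (9) and (10) apply to every plan, and there is no localization error. So Lemma 3 holds for every plan. By (10), each scalar fits in a word of fixed length $w'=O(\log(1/\delta))$.

Let $\operatorname{load}(e)$ be the number of vectors that Algorithm 1 sends over link $e$ under a given plan. For a probability vector $(\pi_e)$, give link $e$ the length $\ell_e=1+|E|\pi_e$. The lengths sum to $2|E|<2^\Lambda$. Lemma 2 for the shortest-path metric, with the count in Proposition 1, gives a plan with

$$\sum_e\ell_e\operatorname{load}(e)=O(|E|\log n),\qquad\text{hence}\qquad\sum_e\pi_e\operatorname{load}(e)=O(\log n).$$

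As in [15], the minimax theorem now gives a distribution over plans with expected load $O(\log n)$ on every link. Loads are integers, so the distribution can be taken rational. Represent it by a list of $P$ plans, with repetitions. Pad their schedules so that a correction step takes exactly $Z$ rounds under each.

*Accuracy.* Process the samples in batches of $N=PZ$. Note that $N$ does not depend on $B$. For an order $q$ chosen below, set $h=1/(e\omega)$ if $\alpha=1$, and $h=1/(q\omega)$ if $\alpha=2$. Put

$$\varepsilon_0:=A\omega^q(q!)^{\alpha-1}h^q\le Ae\sqrt q\,e^{-q},\qquad\Gamma:=\binom{q+2N-1}{q}\le(q+1)^{2N}.$$

Suppose that a batch ends at $t_k$ and that all iterates so far have error at most $2^{-q}\varepsilon_0$. By Lemma 4, $P_k$ has error at most $s:=2\Gamma\varepsilon_0$ on $[t_k,t_{k+2N}]$. For large $q$, we have $s\le Ae^{-q/2}$ and $C_1s\le\delta$.

Use $P_k$ to predict all $N$ samples of the next batch. For each of them, round the Hessian at the predicted point as in Algorithm 2 and flood it to all nodes. This matrix is within $2\delta$ of the Hessian at that sample's minimizer.

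By Lemma 3, each correction step on that sample multiplies its error bound by $9\delta\le\sqrt\delta$. The scale in Algorithm 1 is reduced accordingly after each step. Therefore

$$K=\Big\lceil\frac{2\ln(2^{q+1}\Gamma)}{\ln(1/\delta)}\Big\rceil$$

steps restore the error $2^{-q}\varepsilon_0$. For large $q$, we have $(K+1)w'=O(q)$ with an absolute constant.

*Scheduling.* Divide time into slots, in each of which every active sample advances by one round. Give each listed plan $Z$ samples of the batch, and start them in slots $0,\dots,Z-1$. In any slot, the active samples of one plan are at different rounds of a correction step. Together they put at most that plan's load on each link.

A slot thus needs $O(Ppw'\log n)$ bits per link, and the batch needs at most $(K+1)Z$ slots. Flooding takes time $c''/B$, with $c''$ independent of $q$ and $B$. Hence, for large $q$, a batch takes time at most

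$$c_*Npq\log n/B,$$

with $c_*$ absolute.

Choose the largest $q$ for which this time is at most $Nh/2$. Then $q^\alpha=\Theta(B/(p\omega\log n))$, which is as large as required once $B\ge B_0$.

Batches are now processed at least twice as fast as they arrive, so the backlog left by the finite initialization clears. From then on, the batch ending at $t_k$ is finished by $t_{k+N}$, and the nodes output $P_k$ on $[t_{k+N},t_{k+2N})$. The error is at most $Ae^{-q/2}$, which gives the left inequality of (8). ∎
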